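# A Lower Bound on the Cost of Total $l_p$ Approximation for $1<p<2$, under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that a linear model is to be fitted to an $m\times n$ matrix $A$, $m>n$, and a vector $\mathbf b\in R^m$, both of which contain errors. The *total* $l_p$ approximation problem is

$$\text{minimize } \|[E\,\vdots\,\mathbf e]\|_p \text{ subject to } (A+E)\mathbf x=\mathbf b+\mathbf e, \tag{1.1}$$

where the norm is the $l_p$ norm of the array of entries. Put $Z=[A\,\vdots\,\mathbf b]$, $\mathbf v^T=(\mathbf x^T,-1)$ and $1/p+1/q=1$. Hölder's inequality, applied to each row, shows that the least perturbation for a given $\mathbf x$ has norm $\|Z\mathbf v\|_p/\|\mathbf v\|_q$. The infimum in (1.1) is therefore

$$\sigma_{p,q}(Z)=\min_{\mathbf v\ne\mathbf 0}\|Z\mathbf v\|_p/\|\mathbf v\|_q . \tag{1.2}$$

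Pairs $p,q$ which are not dual are also of interest. The choice $q=2$ gives orthogonal $l_p$ approximation [19]. If $Z$ has full column rank, then $1/\sigma_{2,q}(Z)$ is the operator norm $\|Z^+\|_{2\to q}$ of the pseudo-inverse.

Watson [20] showed that for $1<p\le2$ a simple reweighting iteration, as long as it is defined, is a descent method for (1.2). His theory concerns stationary points, and it leaves the question of how much work is needed to come near the global minimum. Problem (1.1) reduces to linear programming when $p=1$ [17] and to the singular value decomposition when $p=2$ [13]. For $2<p<\infty$ a convex relaxation gives its value within a constant factor (see Section 5). The remaining range $1<p<2$ is the main subject of this paper.

Let $N$ be the number of bits in a rational input matrix. An *$(\alpha,\beta)$-algorithm* for a positive quantity runs in time $\exp(O((\log N)^\alpha))$ and, with probability at least $2/3$, estimates the quantity within a factor $\exp(O((\log N)^\beta))$. Thus $\alpha=1$ means polynomial time, and $\beta=0$ means a constant factor. The following consequence of the randomized exponential time hypothesis [15] will be assumed.

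**(H)** For no $c<1$ is there a bounded-error randomized algorithm which decides the satisfiability of 3-CNF formulas with $\ell$ clauses in time $\exp(O(\ell^c))$.

Ban *et al.* [3] proved that (1.1) has no polynomial time constant factor approximation for $1<p<2$, assuming the small set expansion hypothesis. Inapproximability has been derived from NP-hard problems for $1<p<q<2$ and $2<p<q<\infty$ [7], and recently for $p=1$, $q=2$ [6]. These cases do not include the pairs $1<p<2\le q$ of total and orthogonal approximation, for which the question is raised in [8]. The closest result based on satisfiability is due to Barak *et al.*

**THEOREM 1** [4]. *Under the exponential time hypothesis, there is no deterministic $(\alpha,\beta)$-algorithm for the $2\to4$ norm of a matrix if $\alpha+2\beta<2$.*

This passes to (1.1) with $p=4/3$ by the reduction in [3]. The limit $\alpha=2$ arises because about $\sqrt\ell$ copies of an assignment are used, as in the birthday paradox. That limit does not seem to have been passed, from an assumption on satisfiability, for any pair with $1<p\le2\le q<\infty$. The following will be proved.

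**THEOREM 2.** *Assume* (H). *Let $p,q$ be fixed rational numbers such that either*

(i) *$1<p<2$ and $1\le q<\infty$, in which case put $r=p$; or*

(ii) *$p=2$ and $2<q<3$, in which case put $r=q$.*

*Then there is no $(\alpha,\beta)$-algorithm for $\sigma_{p,q}$ if $\alpha\ge1$, $\beta\ge0$ and*

$$\beta+\tfrac12(r-1)(\alpha-1)<1. \tag{1.3}$$

Under (H), therefore, neither total nor orthogonal $l_p$ approximation with rational $1<p<2$ can be solved within a constant factor in time $\exp((\log N)^\alpha)$ for any

$$\alpha<\frac{p+1}{p-1}.$$

This exponent always exceeds 3, and it tends to infinity as $p\to1$, although (1.1) is easy at $p=1$. At $p=4/3$ it equals 7, where Theorem 1 gives 2. Part (ii) passes the limit $\alpha=2$ for the $2\to q$ norms with $2<q<3$, and a corollary does the same for sparse principal components. NP-hardness is not claimed.

The matrices used are obtained by evaluating polynomials at random points with heavy-tailed coordinates. The tails give the $r$th moment a correction of non-integer order $s<4$, which dominates the fourth-order terms and has the sign needed to penalize concentrated solutions. The construction is described in Section 2. The correction is computed for one variable in Section 3, and it is extended to many variables in Section 4. The proof of Theorem 2 is completed in Section 5.

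## 2. THE CLASS OF PROBLEMS

Fix rational numbers $r,s$ with

$$1<r<3,\qquad r\ne2,\qquad r+1<s<4,$$

and put $\chi=\operatorname{sign}(2-r)$ and $\bar r=\max(r,2)$. Constants denoted by $C$, or implied by $O$ and $\asymp$, may depend on the fixed parameters but not on the formula being encoded.

The starting point is the maximization of a quadratic form on an $l_s$ ball. Sharp hardness factors for this problem are given in [14]. Here a small gap suffices, but the size must be nearly linear.

**LEMMA 1.** *There are constants $\Delta$ and $0<\theta<1$ with the following property. From a 3-CNF formula with $\ell$ clauses one can compute in polynomial time a rational symmetric $d\times d$ matrix $P$, where $\ell\le d\le\ell(\log\ell)^{O(1)}$. It satisfies $0\preceq P\preceq2I$, and each row has absolute sum at most 2 and at most $\Delta$ non-zero off-diagonal entries. Further,*

(i) *if the formula is satisfiable, then $\mathbf x^TP\mathbf x\ge d$ for some $\mathbf x\in\{-1,1\}^d$;*

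(ii) *if it is not, then $\mathbf y^TP\mathbf y\le\theta d\,\big(d^{-1}\sum|y_i|^s\big)^{2/s}$ for all $\mathbf y\in R^d$.*

*Proof.* Apply the PCP theorem with nearly linear length [11], followed by the gap-preserving reductions of linear size to maximum cut in graphs of bounded degree [1, 18]. For absolute constants $\Delta$ and $0<\gamma\le1$, this gives a graph of degree at most $\Delta$ on $d$ vertices, with $d$ as stated, and a rational $\kappa\in[0,1]$. If $Q$ is the Laplacian of the graph divided by $2\Delta$, then the maximum of $\mathbf x^TQ\mathbf x$ over sign vectors is at least $\kappa d$ in case (i), and at most $(\kappa-\gamma)d$ in case (ii).

Choose a rational $\tau$ with $0<\tau\le\frac12\gamma(1-2/s)$, and let $P=I+\tau(Q-\kappa I)$. Since $0\preceq Q\preceq I$ and the absolute row sums of $Q$ are at most 1, only (ii) needs proof.

Let $\sum|y_i|^s=d$, let $\mathbf x$ be a sign vector with $x_iy_i=|y_i|$, and write $\|\mathbf y-\mathbf x\|_2=u\sqrt d$. For $t\ge0$,

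$$t^s-1-\tfrac s2(t^2-1)-(\tfrac s2-1)(t-1)^2=t\,\big(t^{s-1}-(s-1)t+s-2\big)\ge0 .$$

Setting $t=|y_i|$ and summing gives $\|\mathbf y\|_2^2\le d(1-(1-2/s)u^2)$. As $Q-\kappa I$ has spectral norm at most 1, comparison with $\mathbf x$ gives $\mathbf y^T(Q-\kappa I)\mathbf y\le(2u-\gamma)d$. Hence

$$\mathbf y^TP\mathbf y/d\le1-(1-2/s)u^2+2\tau u-\tau\gamma\le1-\tau\gamma/2=:\theta .\qquad∎$$

Let $\mathcal P$ be the space of real multilinear polynomials in $d$ variables, and let $\mathbf f$ denote the coefficient vector of $f\in\mathcal P$. Two norms on $\mathcal P$ will be compared.

For the first, let $\lambda_0>0$ be a small rational constant, to be fixed after Lemma 4, and define

$$\nu(d\lambda)=\omega|\lambda|^{-1-s}d\lambda\quad(|\lambda|\ge\lambda_0),\qquad \omega=\tfrac12(s-2)\lambda_0^{s-2}.$$

This is a finite measure with $\int\lambda^2\,d\nu=1$. Let $\mathbf X(t)$, $0\le t\le1$, have as its $d$ components independent compound Poisson processes with jump measure $\nu$, starting at 0. Let $\boldsymbol\zeta$ be an independent uniform sign vector, and put

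$$\boldsymbol\xi=\mathbf X(1)+\boldsymbol\zeta/\sqrt{r-1},\qquad \|f\|_\xi=\big(\mathbb E|f(\boldsymbol\xi)|^r\big)^{1/r}. \tag{2.1}$$

The $\xi_i$ are independent and symmetric, with variance $r/(r-1)$ and finite moments of all orders less than $s$. The signs are included so that Bonami's inequality [9] can be used in the form

$$\chi\Big(\mathbb E\big|f(\boldsymbol\zeta/\sqrt{r-1})\big|^r-\|\mathbf f\|_2^r\Big)\ge0,\qquad f\in\mathcal P. \tag{2.2}$$

The second norm is that of Bargmann [5]. For a real positive definite matrix $B$, let $\mathbf z=(\mathbf g+i\mathbf g')/\sqrt2$, where $\mathbf g,\mathbf g'$ are independent $N(0,B)$ vectors. Put

$$\|f\|_B^2=\mathbb E|f(\mathbf z)|^2=\sum_{j\ge0}\frac1{j!}\big\langle \nabla^jf(\mathbf 0),\,B^{\otimes j}\,\nabla^jf(\mathbf 0)\big\rangle. \tag{2.3}$$

This is a Hilbert norm which increases with $B$, and $\|f\|_I=\|\mathbf f\|_2$ on $\mathcal P$.

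**LEMMA 2.** (i) *If $B$ is a differentiable function of $t$, then*

$$\frac d{dt}\|f\|_B^2=\sum_{i,j}B'_{ij}\langle\partial_if,\partial_jf\rangle_B.$$

(ii) *If $B\succeq I$ and $f\in\mathcal P$, then $\|\partial_if\|_B\le\|f\|_B$ for each $i$.*

*Proof.* Part (i) follows on differentiating the sum in (2.3). For (ii), write $\mathbf z=\mathbf z'+w\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector, $\mathbf z'$ has covariance $B-\mathbf e_i\mathbf e_i^T$, and $w$ is an independent standard complex normal variable. By multilinearity, $f(\mathbf z)=f(\mathbf z')+w\,\partial_if(\mathbf z')$ and $\partial_if(\mathbf z')=\partial_if(\mathbf z)$. Thus $\|f\|_B^2=\mathbb E|f(\mathbf z')|^2+\|\partial_if\|_B^2$. ∎

The problems to be studied consist in minimizing $(\|f\|_\xi/\|f\|_B)^\chi$ over polynomials of restricted degree, where $B$ is a perturbation of $rI$ by a small multiple of $P$.

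## 3. LOCAL ANALYSIS

For $\mathbf w=(y,h)\in R^2$, with Euclidean length $|\mathbf w|$, define

$$\rho(y,h)=\tfrac12\big((1+y)^2+h^2\big)^{r/2}+\tfrac12\big((1-y)^2+h^2\big)^{r/2}-1-\tfrac r2\big((r-1)y^2+h^2\big).$$

This function is continuous and even. It is smooth near the origin, where its Taylor polynomial of degree 2 vanishes. Therefore

$$|\rho(\mathbf w)|\le C\min(|\mathbf w|^4,|\mathbf w|^{\bar r}). \tag{3.1}$$

Since $\bar r<s<4$, the integral

$$R(\mathbf w)=\int_{-\infty}^\infty\rho(\lambda\mathbf w)\,|\lambda|^{-1-s}d\lambda$$

defines a continuous even function, homogeneous of degree $s$. The next lemma is the source of the exponent in Theorem 2.

**LEMMA 3.** *The number $c_0=\chi R(1,0)$ is positive.*

*Proof.* The derivative of $\rho(y,0)$ is locally absolutely continuous, because $r>1$. Two integrations by parts, in which the boundary terms vanish, give $R(1,0)=\dfrac{r(r-1)}{s(s-1)}\,J$, where

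$$J=\int_0^\infty\big(|1+y|^{r-2}+|1-y|^{r-2}-2\big)y^{1-s}dy=\text{p.v.}\!\int_{-\infty}^\infty\big(|u|^{r-2}-1\big)|1-u|^{1-s}du .$$

On $|u|>1$ replace $u$ by $1/u$. If the excluded interval is $|u-1|<t$, the mismatch between its two ends contributes $O(t^2\cdot t^{2-s})$, which tends to zero. Hence

$$J=\int_{-1}^1\big(|u|^{r-2}-1\big)\big(1-|u|^{s-r-1}\big)|1-u|^{1-s}du. \tag{3.2}$$

The first factor has the sign $\chi$, and the second is positive because $s>r+1$. ∎

The effect of the jumps of one coordinate on a Hilbert norm is described by

$$\Phi(y,h)=\int\Big[\big((1+\lambda y)^2+\lambda^2h^2\big)^{r/2}-1\Big]\nu(d\lambda).$$

**LEMMA 4.** *If $\lambda_0$ is small enough, then for all $y^2+h^2\le1$,*

$$\chi\Big[\Phi(y,h)-\tfrac12r(r-1)(y^2+h^2)\Big]\ge\theta\omega c_0|y|^s+\tfrac14r|2-r|\,h^2. \tag{3.3}$$

*Proof.* Since $\nu$ is symmetric with second moment 1, the left side equals

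$$\tfrac12r|2-r|h^2+\omega\chi\Big[R(\mathbf w)-\int_{|\lambda|<\lambda_0}\rho(\lambda\mathbf w)|\lambda|^{-1-s}d\lambda\Big]. \tag{3.4}$$

Fix $\theta'$ with $\theta<\theta'<1$. On the unit circle, $\chi R(y,h)-\theta'c_0|y|^s$ is positive near $(\pm1,0)$, by Lemma 3, and on the rest of the circle $|h|$ is bounded away from zero. By homogeneity,

$$\chi R(y,h)\ge\theta'c_0|y|^s-C|h|^s$$

everywhere. By (3.1), when $|\mathbf w|\le1$ the integral in (3.4) has modulus at most $C\lambda_0^{4-s}(|y|^s+|h|^s)$. Neither constant depends on $\lambda_0$. Since $|h|^s\le h^2$, and $\omega\to0$ as $\lambda_0\to0$, the result follows. ∎

From now on $\lambda_0$, and with it $\omega$, is fixed so that (3.3) holds.

**LEMMA 5.** *As $\delta\to0+$,*

$$\mathbb E|1+\delta\xi_1|^r=1+\tfrac12r^2\delta^2+\chi\omega c_0\delta^s+o(\delta^s).$$

*Proof.* Write $\rho(y)=\rho(y,0)$. By symmetry, the left side is $1+\frac12r^2\delta^2+\mathbb E\rho(\delta\xi_1)$.

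The tail of a sum of $j$ independent jumps is asymptotic to $j$ times the tail of one jump [12, Sect. VIII.8]. At level $u$ it is also at most $j^{1+s}(\lambda_0/u)^s$, by the union bound. Averaging over the Poisson number of jumps, and adding the bounded term in (2.1), shows that $u^s\Pr(|\xi_1|>u)$ is bounded and tends to $2\omega/s$ as $u\to\infty$.

For $y>0$ we have $|\rho'(y)|\le C\min(y^3,y^{\bar r-1})$. Dominated convergence therefore gives

$$\delta^{-s}\,\mathbb E\rho(\delta\xi_1)=\int_0^\infty\rho'(y)\,\delta^{-s}\Pr(|\xi_1|>y/\delta)\,dy\ \to\ \frac{2\omega}s\int_0^\infty\rho'(y)y^{-s}dy=\omega R(1,0).\qquad∎$$

## 4. GLOBAL ANALYSIS

Let $P$ be given by Lemma 1. For $\delta>0$ define

$$\varepsilon=\frac sr\,\omega c_0\delta^{s-2},\qquad B=rI+\chi\varepsilon P,\qquad G=\frac{s-2}{2r}\,\omega c_0\,d\,\delta^s. \tag{4.1}$$

It is assumed that $\delta$ is small enough for $\varepsilon\le\frac14\min(r-1,|2-r|)$. Then $I\preceq B\preceq4I$.

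The first result applies to every multilinear polynomial. Its proof interpolates between the two norms along a martingale, an idea which goes back to Neveu's proof of Gaussian hypercontractivity [16].

**THEOREM 3.** *If the formula is unsatisfiable, then for every non-zero $f\in\mathcal P$,*

$$\chi\log\big(\|f\|_\xi/\|f\|_B\big)\ge-\theta G .$$

*Proof.* Put

$$B_t=I+(1-t)(B-I),\qquad V(t,\mathbf x)=\|f(\mathbf x+\cdot)\|_{B_t}^r,\qquad \Psi(t)=\mathbb EV(t,\mathbf X(t)).$$

The function $V$ is positive, and both $V$ and $|\partial_tV|$ are bounded by a multiple of $\prod(1+|x_i|)^r$. The coordinates of $\mathbf X$ are independent, and their total variations have finite $r$th moments. Hence $\Psi'(t)=\mathbb E\,\mathcal LV(t,\mathbf X(t))$, where

$$\mathcal LV=\partial_tV+\sum_i\int\big[V(t,\mathbf x+\lambda\mathbf e_i)-V(t,\mathbf x)\big]\nu(d\lambda).$$

Fix $t$ and $\mathbf x$, and let norms and inner products refer to $B_t$. Let $g$ be $f(\mathbf x+\cdot)$ divided by its norm, and write

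$$\partial_ig=y_ig+g_i,\qquad\langle g,g_i\rangle=0,\qquad h_i=\|g_i\|.$$

By Lemma 2(ii), $y_i^2+h_i^2\le1$. By multilinearity, translation through $\lambda\mathbf e_i$ changes $g$ into $g+\lambda\partial_ig$, whose squared norm is $(1+\lambda y_i)^2+\lambda^2h_i^2$. Since $B-I=(r-1)I+\chi\varepsilon P$, Lemma 2(i) gives

$$\frac{\mathcal LV}V=\sum_i\Big[\Phi(y_i,h_i)-\tfrac12r(r-1)(y_i^2+h_i^2)\Big]-\tfrac12r\chi\varepsilon\Big[\mathbf y^TP\mathbf y+\sum_{i,j}P_{ij}\langle g_i,g_j\rangle\Big].$$

Multiply by $\chi$ and apply Lemma 4. The double sum is at most $2\sum h_i^2$, and $\varepsilon\le|2-r|/4$, so the terms involving the $g_i$ make a non-negative contribution in total. Let $u^s=d^{-1}\sum|y_i|^s$. Then Lemma 1(ii) and (4.1) give

$$\chi\frac{\mathcal LV}V\ge\theta\omega c_0\,d\,\big(u^s-\tfrac s2\delta^{s-2}u^2\big)\ge-\theta\omega c_0\,d\,(\tfrac s2-1)\delta^s=-r\theta G,$$

the minimum being attained at $u=\delta$.

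It follows that $\chi\Psi'\ge-r\theta G\,\Psi$, and so $\chi\log(\Psi(1)/\Psi(0))\ge-r\theta G$. Now $\Psi(0)=\|f\|_B^r$. Also, (2.2) applied to $f(\mathbf X(1)+\cdot)$ gives $\chi(\|f\|_\xi^r-\Psi(1))\ge0$. This proves the theorem. ∎

For a satisfiable formula, a product of linear factors does better than this bound. Its Hilbert norm is needed first.

**LEMMA 6.** *Let $\mathbf x\in\{-1,1\}^d$ and $F(\mathbf z)=\prod_i(1+\delta x_iz_i)$. For small $\delta$,*

$$\log\|F\|_B^2=\delta^2\,\mathbf x^TB\mathbf x+O(d\delta^4).$$

*Proof.* Let $\mathbf y=\delta\mathbf x$ and $\phi(u)=(1+u)e^{-u}$, so that $F(\mathbf z)=e^{\mathbf y^T\mathbf z}\prod\phi(y_iz_i)$. Completing the square in the Gaussian density gives

$$\|F\|_B^2=e^{\mathbf y^TB\mathbf y}\;\mathbb E\prod_i|\phi(u_i)|^2,\qquad u_i=y_i\big(z_i+(B\mathbf y)_i\big). \tag{4.2}$$

The absolute row sums of $B$ are bounded, so each $u_i$ has mean $O(\delta^2)$ and variance $O(\delta^2)$. The law of $\mathbf z$ is invariant under multiplication by complex numbers of modulus 1. Thus an entire function of $\mathbf z$ of exponential type has expectation equal to its value at $\mathbf 0$. As $\phi(u)=1+O(u^2)$, the expectation in (4.2) is at least

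$$\Big|\mathbb E\prod\phi(u_i)\Big|^2=\prod|\phi(\mathbb Eu_i)|^2\ge e^{-Cd\delta^4}.$$

For the upper bound, divide the indices into $\Delta+1$ classes so that $B_{ij}=0$ for distinct $i,j$ in the same class. Within a class the $u_i$ are independent. By Hölder's inequality, the expectation in (4.2) is at most

$$\prod_i\big(\mathbb E|\phi(u_i)^{\Delta+1}|^2\big)^{1/(\Delta+1)}.$$

Write $\phi^{\Delta+1}=1+\psi$, so that $|\psi(u)|\le C|u|^2e^{C|u|}$. Then $\mathbb E\psi(u_i)=\psi(\mathbb Eu_i)=O(\delta^4)$ and $\mathbb E|\psi(u_i)|^2=O(\delta^4)$. Each factor is therefore $1+O(\delta^4)$. ∎

Let $\mathcal P_k$ consist of the members of $\mathcal P$ of degree at most $k$.

**THEOREM 4.** *There is a constant $C_1$ such that, if the formula is satisfiable, $\delta$ is small and $k\ge C_1d\delta^2+1$, then some non-zero $f\in\mathcal P_k$ satisfies*

$$\chi\log\big(\|f\|_\xi/\|f\|_B\big)\le-(1-o(1))\,G+\log3.$$

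*Here $o(1)\to0$ as $\delta\to0$, uniformly in the formula.*

*Proof.* Take $\mathbf x$ from Lemma 1(i), and let $F$ be as in Lemma 6. Since $s<4$, Lemmas 5 and 6 give

$$\log\|F\|_\xi=\tfrac12rd\delta^2+\chi\,\omega c_0d\delta^s/r+o(d\delta^s),$$

$$\log\|F\|_B=\tfrac12rd\delta^2+\tfrac12\chi\varepsilon\delta^2\,\mathbf x^TP\mathbf x+o(d\delta^s).$$

As $\mathbf x^TP\mathbf x\ge d$, it follows from (4.1) that

$$\chi\log(\|F\|_\xi/\|F\|_B)\le-(1-o(1))G.$$

It remains to reduce the degree. Let $F_j$ be the homogeneous part of $F$ of degree $j$. For complex $w$ with $|w|=2$, consider $F(w\,\cdot)=\sum w^jF_j$. Symmetry and (3.1) give $\mathbb E|1+w\delta\xi_1|^r\le1+C\delta^2$, and $B\preceq4I$ gives $\|F(w\,\cdot)\|_B^2\le(1+16\delta^2)^d$. By Cauchy's formula, $\|F_j\|\le2^{-j}e^{Cd\delta^2}$ in both norms.

For a suitable $C_1$, the polynomial $f=\sum_{j\le k}F_j$ therefore satisfies $\|F-f\|\le\frac12$ in both norms. Both norms of $F$ are at least 1, since $F$ has mean 1 under each distribution. Replacing $F$ by $f$ thus changes the quotient by a factor of at most 3. ∎

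## 5. COMPLEXITY ANALYSIS

The problems of Section 4 must now be put in the form (1.2). Let $1\le k\le d$, and let $D\le(d+1)^k$ be the dimension of $\mathcal P_k$.

**LEMMA 7.** *A randomized algorithm can compute in time $d^{O(k)}$ a rational $M\times D$ matrix $W$ such that, with probability at least $0.9$,*

$$\tfrac12\|f\|_\xi\le M^{-1/r}\|W\mathbf f\|_r\le2\|f\|_\xi\qquad\text{for all } f\in\mathcal P_k.$$

*Proof.* First, $\|\mathbf f\|_2\le\|f\|_\xi$. For $r<2$ this follows from Jensen's inequality, on conditioning on $\boldsymbol\zeta$, together with (2.2). For $r>2$ it follows from $\|f\|_\xi^2\ge\mathbb Ef(\boldsymbol\xi)^2$ and $\mathbb E\xi_1^2\ge1$.

Let $\mathbf a\in R^D$ list the monomials evaluated at $\boldsymbol\xi$, so that $f(\boldsymbol\xi)=\mathbf a^T\mathbf f$. Take the rows of $W$ to be independent copies of $\mathbf a^T$. Since $r+1<s$,

$$\mathbb E\|\mathbf a\|_2^{r+1}\le D^{r+1}C^k.$$

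Put $T=1000D^{r+1}C^k$. The event $\|\mathbf a\|_2>T$ contributes at most $1/1000$ to $\mathbb E\|\mathbf a\|_2^r$. By Markov's inequality, with probability at least $0.98$ it contributes at most $1/20$ to the corresponding sample mean.

When $\|\mathbf a\|_2\le T$, the function $|\mathbf a^T\mathbf f|^r$ on the ball $\|\mathbf f\|_2\le1$ is bounded by $T^r$ and has Lipschitz constant $rT^r$. Apply Hoeffding's inequality on a net of mesh $1/(100rT^r)$, which has $\exp(O(D\log T))$ points. For some $M=O(DT^{2r}\log T)=d^{O(k)}$, the truncated sample means are then uniformly within $1/10$ of their expectations, with probability at least $0.98$. On these two events,

$$\big|M^{-1}\|W\mathbf f\|_r^r-\|f\|_\xi^r\big|\le\tfrac14\|\mathbf f\|_2^r\le\tfrac14\|f\|_\xi^r\qquad(f\in\mathcal P_k).$$

Finally, errors of at most $1/(4D)$ in the entries change $M^{-1/r}\|W\mathbf f\|_r$ by at most $\frac14\|f\|_\xi$. The Poisson and Pareto variables involved have rational parameters, and they may be generated from random bits by inverting their distribution functions. With probability at least $0.98$, time $d^{O(k)}$ suffices to obtain all the entries to this accuracy. ∎

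**LEMMA 8.** *Let $K$ and $L$ be rational matrices of full column rank with the same number of columns, and let $\mu=\min\|K\mathbf u\|_p/\|L\mathbf u\|_q$. One can compute in polynomial time a rational matrix $Z$ of full column rank with $\mu/2\le\sigma_{p,q}(Z)\le\mu$.*

*Proof.* Let $L$ have $j$ rows, and put $\Lambda=j\|K\mathbf e_1\|_1/\|L\mathbf e_1\|_\infty\ge j\mu$. Define

$$Z=\begin{bmatrix}KL^+\\ \Lambda(I-LL^+)\end{bmatrix}.$$

Vectors of the form $\mathbf v=L\mathbf u$ give the upper bound. For general $\mathbf v$, write $\mathbf v=L\mathbf u+\mathbf v'$ with $\mathbf u=L^+\mathbf v$. Then

$$\|\mathbf v\|_q\le\|K\mathbf u\|_p/\mu+j\|\mathbf v'\|_p\le2\|Z\mathbf v\|_p/\mu .\qquad∎$$

*Proof of Theorem 2.* By (1.3), there are rational numbers $\eta$ and $a$ with

$$\tfrac12(r-1)<\eta<1,\qquad a>\alpha,\qquad b:=1-\eta(a-1)>\beta .$$

Take $s=2+2\eta$, so that $r+1<s<4$. Given a formula with $\ell$ clauses, where $\ell$ is large, form $P$ by Lemma 1. Let

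$$\varepsilon=1/\lceil d^{\,\eta(1-1/a)}\rceil,$$

and define $\delta$, $B$ and $G$ by (4.1). Then $B$ is rational, $\delta\to0$ as $\ell\to\infty$, and

$$d\delta^2\asymp d^{1/a},\qquad G\asymp d\delta^2\varepsilon\asymp d^{\,b/a}\to\infty .$$

Choose $k\asymp d^{1/a}$ large enough for Theorem 4, and let $\mu^*$ be the minimum of $(\|f\|_\xi/\|f\|_B)^\chi$ over non-zero $f\in\mathcal P_k$. By Theorems 3 and 4,

$$\log\mu^*\ \begin{cases}\ \le-(1-o(1))G&\text{if the formula is satisfiable,}\\ \ \ge-\theta G&\text{otherwise.}\end{cases} \tag{5.1}$$

The entries of the Gram matrix of the monomials in the norm (2.3) are either zero or permanents of submatrices of $B$ of order at most $k$. They can be computed in time $d^{O(k)}$. Factorize this matrix by symmetric Gaussian elimination, and round each pivot up to a power of 4. This gives a rational non-singular matrix $U$ with

$$\|f\|_B\le\|U\mathbf f\|_2\le2\|f\|_B.$$

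Let $W$ be given by Lemma 7, and suppose that the inequalities there hold.

In case (ii), apply Lemma 8 with $K=U$ and $L=W$. The result is a matrix $Z$ with $\sigma_{2,q}(Z)\asymp M^{-1/q}\mu^*$.

In case (i), $l_2$ is first embedded in $l_q$, as in [7]. Fix an even integer $j\ge\max(q,4)$. One can construct a sign matrix $S$ with $D$ columns and $M'=D^{O(1)}$ rows such that the entries of a random row are uniform and $j$-wise independent [2]. The second and $j$th moments of a random component of $S\mathbf u$ are then those obtained with independent signs. The inequalities of Khintchine and Hölder give $\|S\mathbf u\|_q\asymp M'^{1/q}\|\mathbf u\|_2$. Lemma 8 with $K=W$ and $L=SU$ now gives a matrix $Z$ with $\sigma_{p,q}(Z)\asymp M^{1/p}M'^{-1/q}\mu^*$.

In both cases $Z$ is computed in time $d^{O(k)}$, so its length $N$ satisfies $\log N=O(d^{1/a}\log d)$. An $(\alpha,\beta)$-algorithm applied to $Z$ would determine $\log\mu^*$ with an error $O((\log N)^\beta)$, and this is $o(G)$ because $\beta<b$.

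Comparison with $-\frac12(1+\theta)G$ would then separate the two cases in (5.1). Since $G$ is a constant multiple of $d\varepsilon^{s/(s-2)}$, a fixed rational approximation to that constant is enough for the comparison. The answer is correct with probability at least $0.9\cdot\frac23=0.6$, which can be increased by repetition. The total time is

$$\exp\big(O((d^{1/a}\log d)^\alpha)\big)\le\exp(O(\ell^c))$$

for any $c$ with $\alpha/a<c<1$. This contradicts (H). ∎

For a positive semidefinite matrix $\Sigma$, let $\lambda_j(\Sigma)$ be the maximum of $\mathbf u^T\Sigma\mathbf u$ over Euclidean unit vectors with at most $j$ non-zero components. This is the value of the sparse principal component problem.

**COROLLARY.** *Assume* (H), *and let $\alpha\ge1$, $\beta\ge0$ and $\alpha+2\beta<3$. There is no $(\alpha,\beta)$-algorithm for $\lambda_j(\Sigma)$, where $j$ is part of the input.*

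*Proof.* Choose $\beta'>\beta$ and a rational $q\in(2,3)$ such that (1.3) holds with $r=q$ and with $\beta'$ in place of $\beta$. Given $Z$ of full column rank, put

$$Y=Z^+,\qquad \Gamma=\max_j\,j^{1/q-1/2}\lambda_j(YY^T)^{1/2}.$$

Hölder's inequality gives $\Gamma\le\|Y\|_{2\to q}$. If $\|\mathbf u\|_2=1$, the $j$th largest modulus of a component of $Y\mathbf u$ is at most $(\lambda_j/j)^{1/2}\le\Gamma j^{-1/q}$. Hence $\|Y\|_{2\to q}\le(1+\log N)^{1/q}\Gamma$. Estimating each $\lambda_j$ by the median of repeated runs would therefore give an $(\alpha,\beta')$-algorithm for $\sigma_{2,q}(Z)=1/\|Y\|_{2\to q}$, contrary to Theorem 2(ii). ∎

There is no analogue of Theorem 2 for (1.1) with $2<p<\infty$, as the argument given in [10] for the orthogonal problem shows. Let $1\le q\le2\le p$, and let $\sigma_0^p$ be the value of the convex problem

$$\text{minimize }\sum_i(ZHZ^T)_{ii}^{p/2}\quad\text{subject to } H\succeq0,\quad\sum_jH_{jj}^{q/2}\ge1 .$$

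Matrices $H$ of rank one give $\sigma_0\le\sigma_{p,q}(Z)$. Averaging over $\mathbf v\sim N(0,H)$ gives $\sigma_{p,q}(Z)\le(\gamma_p/\gamma_q)\sigma_0$, where $\gamma_p$ is the $L_p$ norm of a standard normal variable.

Under (H), then, the rational exponents $1\le p<\infty$ for which the value of (1.1) cannot be estimated within a constant factor in polynomial time are exactly those with $1<p<2$. These all lie in the range where the descent theory of [20] applies. No rule for starting or restarting that iteration can guarantee a constant factor within the time allowed by Theorem 2.

It remains open whether approximation within a constant factor is NP-hard for fixed $1<p<2$. A different choice of $s$ will not settle this, because the integral (3.2) changes sign at $s=r+1$. For the same reason the method gives nothing when $p=2$ and $q\ge3$, where the interval $r+1<s<4$ is empty.
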